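# An elementary proof of consistency for local polynomial regression quantiles with nondegenerate fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency of local polynomial regression quantiles with fixed design is derived from the triangle inequality and Chebyshev's inequality, together with a rate. The assumptions are a Hölder smooth quantile function, a conditional density bounded above and below near the quantile, and a nondegenerate design with a growing number of points in the window. For degree $p\le1$ this contains the consistency theorem of Kukush, Beirlant and Goegebeur, without its tail condition. For $p\ge2$ that theorem is shown to be false as stated, and it is proven with $2p+1$ subintervals in place of $p+2$ in its design condition.

**Keywords and phrases:** Regression quantiles; local polynomial fit; fixed design; consistency; rate of convergence.

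## 1 Introduction

We study the estimation of a conditional quantile from independent responses at nonrandom design points. A polynomial of degree $p$ is fitted in a shrinking window by the criterion of Koenker and Bassett (1978). The main theorem of Kukush, Beirlant and Goegebeur (2005), cited below as KBG, asserts that this estimator is consistent. Its proof uses a separate tightness argument, a contrast inequality, Rosenthal's inequality and a maximal inequality for random fields.

The shortest earlier route to such results known to us is the convexity method of Pollard (1991) and Hjort and Pollard (1993); see also Knight (1998). There one evaluates the expected increment of the objective function, passes from pointwise to uniform approximation, and confines the minimizer to a small ball by convexity. The proof below needs none of these three steps. One elementary inequality bounds the objective function from below on the whole parameter space. What remains is to apply Chebyshev's inequality to $3p+2$ averages that do not involve the parameter. This also covers the unconstrained estimator, whose consistency KBG leave open, and gives the usual rate, which Chaudhuri (1991) obtained for random design.

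Some ingredients come from robust regression. Karmalkar and Price (2019, Section 4) split an $\ell_1$ criterion into inliers and outliers and apply the triangle inequality. Bounding the outlying terms through their signs is the standard subgradient argument, see e.g. Bako and Ohlsson (2016). For the Huber loss, Tsakonas *et al.* (2014) and d'Orsi *et al.* (2021) obtain local curvature from the Gram matrix of the inliers. To these we add two devices. The inliers are cut off at the conditional quantiles of levels $\theta\pm\eta$, which centers the signs exactly and absorbs the bias. The absolute value of a polynomial is then bounded below by a multiple of its square, which leaves only finitely many averages to control.

The statement in KBG needs one correction. For $p\le1$ we prove it as stated, under weaker assumptions. For $p\ge2$ its design condition is insufficient, and we give a counterexample. Our theorem holds for all $p$ under the nondegeneracy property that KBG intended to deduce from that condition.

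Section 2 contains the conditions and results, Section 3 the proofs, and Section 4 some closing comments.

## 2 The estimator and its asymptotic behavior

### 2.1 The model

Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ has distribution function $F_i:=F_{Y|x_i}$ and the real numbers $x_i$ are nonrandom. Fix $\theta\in(0,1)$, a point $x^*$ and an integer $p\ge0$. The target is $Q(x^*)$, where
$$Q(x):=\inf\{y:F_{Y|x}(y)\ge\theta\}.$$
Conditions are numbered to match KBG.

**Condition (i).** *In a neighborhood of $x^*$ the function $Q$ has $p$ continuous derivatives, and $|Q^{(p)}(x)-Q^{(p)}(x^*)|\le\tilde H|x-x^*|^\gamma$ for some $\tilde H>0$ and $\gamma\in(0,1]$.*

Put $\pi(\mathbf b,x):=\sum_{j=0}^pb_j(x-x^*)^j$ and $\beta_j:=Q^{(j)}(x^*)/j!$. With $H:=\tilde H/p!$, Taylor's formula gives, for $x$ near $x^*$,
$$|Q(x)-\pi(\boldsymbol\beta,x)|\le H|x-x^*|^{p+\gamma}.\tag{1}$$

Given positive bandwidths $h_n\to0$, let $I_n:=\{i\le n:|x_i-x^*|\le h_n\}$ and $n_h:=\#I_n$. The objective function is
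$$H_n(\mathbf b):=\sum_{i\in I_n}f_\theta\big(Y_i-\pi(\mathbf b,x_i)\big),\qquad f_\theta(e):=\theta e^++(1-\theta)e^-.$$
The estimator of KBG is a measurable minimizer of $H_n$ over
$$\Theta_n:=\{\mathbf b\in\mathbb R^{p+1}:|b_j|h_n^j\le L_j,\ j=1,\dots,p\},$$
where the $L_j$ are positive constants. Note that $\boldsymbol\beta\in\Theta_n$ for large $n$.

### 2.2 Consistency

**Condition (ii).** *For some positive $C_1,C_2,\delta$, the conditional density satisfies $C_1\le f_{Y|x}(y)\le C_2$ whenever $|x-x^*|<\delta$ and $|y-Q(x^*)|<\delta$.*

To describe the design, set $t_i:=(x_i-x^*)/h_n\in[-1,1]$ for $i\in I_n$. Call an interval $J$ *occupied* if
$$\liminf_{n\to\infty}\frac{\#\{i\in I_n:t_i\in J\}}{n_h}>0.$$
Theorem 1 of KBG asserts that $(\hat\beta_j-\beta_j)h_n^j\to0$ in probability, $j=0,\dots,p$, under (i), (ii) and three more conditions:

- (iii) $P(|Y|\ge y\mid x)\le\text{const}\cdot y^{-p-1-\psi}$ for some $\psi>0$, all $y>0$ and all $x$ near $x^*$;
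- (iv) $n_hh_n^{2p}\to\infty$;
- (v) if $p\ge1$, each of the $p+2$ closed intervals of equal length into which $[-1,1]$ divides is occupied.

We drop (iii), weaken (iv) to $n_h\to\infty$, and formulate the design condition as follows. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. Then
$$|q(t)|\le\|q\|\ \text{ for }|t|\le1,\qquad \|q_1q_2\|\le\|q_1\|\,\|q_2\|.\tag{2}$$
Write $\langle c_i\rangle:=n_h^{-1}\sum_{i\in I_n}c_i$ for an average over the window, and let
$$\lambda_n:=\min\{\langle q(t_i)^2\rangle:\deg q\le p,\ \|q\|=1\}\in[0,1].$$

**Condition (v)\*.** $\liminf_{n\to\infty}\lambda_n>0$.

Equivalently, the smallest eigenvalue of the Gram matrix $(\langle t_i^{j+k}\rangle)_{j,k=0}^p$ stays away from zero. KBG use (v) only to derive this property, in their displays (50)–(52).

**Theorem 1.** *Suppose that (i), (ii) and (v)\* hold and that $n_h\to\infty$. Let $\hat{\boldsymbol\beta}$ be any random vector with $H_n(\hat{\boldsymbol\beta})\le H_n(\boldsymbol\beta)$ for all $n\ge n_0$, for instance a measurable minimizer of $H_n$ over $\Theta_n$ or over $\mathbb R^{p+1}$. Then*
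$$\sum_{j=0}^p|\hat\beta_j-\beta_j|\,h_n^j=O_p\big(n_h^{-1/2}+h_n^{p+\gamma}\big).$$
*Hence $(\hat\beta_j-\beta_j)h_n^j\to0$ for every $j$, and $\hat\beta_0\to Q(x^*)$, in probability.*

The next result compares the two design conditions.

**Proposition 1.**

*(a) If $p+1$ disjoint closed subintervals of $[-1,1]$ are occupied, then (v)\* holds. In particular, (v)\* follows from (v) with $2p+1$ in place of $p+2$.*

*(b) For every $p\ge2$, every $\theta$ and all $L_1,\dots,L_p>0$, there is a model satisfying (i)–(v) in which $\hat\beta_0$ is inconsistent for every measurable minimizer $\hat{\boldsymbol\beta}$ of $H_n$ over $\Theta_n$.*

For $p=0$ we have $\lambda_n=1$, and for $p=1$ we have $2p+1=p+2$. Thus Theorem 1 contains the consistency theorem of KBG for each degree at which that theorem is true, and corrects it for the other degrees.

### 2.3 Asymptotic normality

For completeness we also recover Theorems 2 and 3 of KBG. Fix $\tau\in(0,1)$, and let $\tilde{\boldsymbol\beta}$ be a measurable minimizer of $H_n$ over
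$$\tilde\Theta_n:=\{\mathbf b\in\mathbb R^{p+1}:|b_j|h_n^j\le L_jh_n^\tau,\ j=1,\dots,p\}.$$
For $p=0$ this is the estimator of Section 2.1.

**Condition (ii)\*.** *The density $f_{Y|x}(y)$ is jointly continuous near $(x,y)=(x^*,Q(x^*))$, and $f_*:=f_{Y|x^*}(Q(x^*))>0$.*

**Theorem 2.** *Suppose that (i) and (ii)\* hold, $n_h\to\infty$ and $n_hh_n^{2\gamma}\to0$. If $p\ge1$, suppose also that $n_hh_n^{2\tau}\to0$. Then*
$$\sqrt{n_h}\,\big(\tilde\beta_0-Q(x^*)\big)\xrightarrow{\mathcal D}N\big(0,\theta(1-\theta)/f_*^2\big).$$

The tail condition (iii) is again absent. The requirement $n_h\to\infty$ is tacit in Theorem 3 of KBG. It cannot be omitted, since $\tilde\beta_0=Y_1$ if $x_1=x^*$ is the only point in the window.

## 3 Proofs

**Lemma 1.** *Let $A=[l,u]$ have length at most $a$, and let $\mu\in A$. Put $\sigma(y):=I(y>u)-I(y<l)$. Then for all real $y$ and $v$,*
$$2\big[f_\theta(y-\mu-v)-f_\theta(y-\mu)\big]\ge\big(1-2\theta-\sigma(y)\big)v+(|v|-2a)\,I(y\in A).$$

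*Proof.* Let $e:=y-\mu$. Since $2f_\theta(e)=|e|+(2\theta-1)e$, the left side equals $(1-2\theta)v+|e-v|-|e|$. If $y\notin A$, then $\sigma(y)$ is the sign of $e$, so $|e-v|-|e|\ge-\sigma(y)v$. If $y\in A$, then $\sigma(y)=0$ and $|e|\le a$, so $|e-v|-|e|\ge|v|-2a$. $\square$

**Proof of Theorem 1**

*1. Quantile bands*

Fix $K\ge C_2H$ and put $\eta:=K(n_h^{-1/2}+h_n^{p+\gamma})$, so that $\eta\to0$. By (i) and (ii), for large $n$ and all $i\in I_n$ we have $F_i(Q(x_i))=\theta$, and there are points $l_i<Q(x_i)<u_i$ with
$$F_i(l_i)=\theta-\eta,\qquad F_i(u_i)=\theta+\eta.$$
Both are continuity points of $F_i$, at a distance between $\eta/C_2$ and $\eta/C_1$ from $Q(x_i)$. Hence $A_i:=[l_i,u_i]$ has length at most $a:=2\eta/C_1$, and by (1) it contains $\pi(\boldsymbol\beta,x_i)$. Define
$$W_i:=I(Y_i\in A_i),\qquad \xi_i:=1-2\theta-I(Y_i>u_i)+I(Y_i<l_i).$$
Then $EW_i=2\eta$ and $E\xi_i=0$, and both variances are at most 1.

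*2. Finitely many averages*

Let $D$ be the largest absolute value among the $3p+2$ averages
$$\langle\xi_it_i^j\rangle,\quad 0\le j\le p,\qquad\qquad\langle(W_i-2\eta)t_i^j\rangle,\quad 0\le j\le2p.$$
Each has mean zero and variance at most $1/n_h$. Since $n_h\eta^2\ge K^2$, Chebyshev's inequality gives
$$P(D>\eta\lambda_n/2)\le\frac{4(3p+2)}{K^2\lambda_n^2}.\tag{3}$$

*3. A deterministic bound*

Let $q(t):=\sum_{j=0}^p(\hat\beta_j-\beta_j)h_n^jt^j$. We have to bound $\|q\|$. Note that $q(t_i)=\pi(\hat{\boldsymbol\beta},x_i)-\pi(\boldsymbol\beta,x_i)$. Apply Lemma 1 with $A=A_i$, $y=Y_i$, $\mu=\pi(\boldsymbol\beta,x_i)$, $v=q(t_i)$, and average over $i$. Because $H_n(\hat{\boldsymbol\beta})\le H_n(\boldsymbol\beta)$, we get
$$\langle W_i|q(t_i)|\rangle\le-\langle\xi_iq(t_i)\rangle+2a\langle W_i\rangle\le D\|q\|+2a(2\eta+D).$$
On the other hand, using (2) and expanding $q^2$ in powers of $t$,
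$$\|q\|\,\langle W_i|q(t_i)|\rangle\ge\langle W_iq(t_i)^2\rangle\ge2\eta\langle q(t_i)^2\rangle-D\|q\|^2.$$
Together these give
$$\eta\,\langle q(t_i)^2\rangle\le D\|q\|^2+a(2\eta+D)\|q\|.\tag{4}$$
The left side is at least $\eta\lambda_n\|q\|^2$, and $\lambda_n\le1$. So on the event $D\le\eta\lambda_n/2$,
$$\|q\|\le\frac{5a}{\lambda_n}=\frac{10K}{C_1\lambda_n}\big(n_h^{-1/2}+h_n^{p+\gamma}\big).$$
As $K$ can be arbitrarily large, the theorem follows from (3) and (v)\*. $\square$

**Remark 1.** For the minimizer over $\Theta_n$, the fitted values are consistent under (i), (ii) and $n_h\to\infty$ alone, for every $p$:
$$\big\langle(\pi(\hat{\boldsymbol\beta},x_i)-Q(x_i))^2\big\rangle\to0\quad\text{in probability}.$$
Indeed, (4) holds for any sequence $\eta\to0$ with $\eta\ge C_2Hh_n^{p+\gamma}$. Choose one with $\eta\sqrt{n_h}\to\infty$, so that $D/\eta=o_p(1)$. Put $V:=\langle q(t_i)^2\rangle$ and $L:=L_1+\dots+L_p$. For large $n$ the constraints give $\|q\|\le|q(t_i)|+4L$ for each $i$, hence $\|q\|\le\sqrt V+4L$. Now (4) yields $V\le o_p(1)(1+V)$, so $V=o_p(1)$, and (1) gives the claim.

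**Proof of Proposition 1**

*1. Sufficiency*

We may assume $p\ge1$. Let the $p+1$ intervals be at mutual distance at least $g>0$, and let each contain at least $\kappa n_h$ of the $t_i$ for large $n$, where $\kappa>0$. Given $q$ of degree at most $p$, let $z_k$ minimize $|q|$ on the $k$th interval. Lagrange's formula
$$q(t)=\sum_kq(z_k)\prod_{j\ne k}\frac{t-z_j}{z_k-z_j}$$
and (2) give $\|q\|\le(p+1)(2/g)^p\max_k|q(z_k)|$. Also $\langle q(t_i)^2\rangle\ge\kappa\max_kq(z_k)^2$. This proves (v)\*. For the second assertion of (a), take the odd-numbered ones among the $2p+1$ intervals.

*2. A counterexample*

The faulty step in KBG is their Lemma 4. For degree 2 it asserts that every nonzero polynomial stays away from zero on one of the closed quarters of $[0,1]$, but $(x-\frac14)(x-\frac34)$ has a zero on each quarter. We place the design at such zeros.

Let $p\ge2$ and $x^*=0$, and let the $Y_i$ be uniform on $[-c,c]$, with $c>0$ chosen below. Conditions (i)–(iii) hold. The interior division points in (v) are $(2k-p-2)/(p+2)$, $k=1,\dots,p+1$. Delete the one with $k=\lfloor p/2\rfloor+1$, which is neither the first nor the last, and call the set of the other $p$ points $T$. Every interval in (v) has an endpoint in $T$, and $|s|\ge1/(p+2)$ for all $s\in T$.

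Put $R:=p+3$ and $M_m:=R^{(2p+1)m}$. The design consists of $x_1=0$ followed by blocks $m=1,2,\dots$, where block $m$ has $M_m$ copies of each point $sR^{-m}$, $s\in T$. Let $\nu_m$ be the last index of block $m$, and set $h_n:=R^{-m}$ for $\nu_m\le n<\nu_{m+1}$. For such $n$ the window contains $x_1$, all of block $m$, the available part of block $m+1$, and nothing else. Hence
$$M_m\le n_h\le1+p(1+R^{2p+1})M_m.$$
Each interval in (v) contains at least $M_m$ of the $t_i$, and $n_hh_n^{2p}\ge R^m$. So (iv) and (v) hold.

Now take $n=\nu_m$. The $t_i$ take only the $p+1$ values in $T\cup\{0\}$, and $0$ occurs once. The fitted values at these points can be prescribed freely. Thus $H_n$ is a sum of $p+1$ functions of separate variables, one of which is $f_\theta(Y_1-b_0)$.

Each of these functions has a minimizer in $[-c,c]$. The polynomial in $t$ that interpolates these minimizers has coefficients $b_jh_n^j$ bounded by $c$ times a constant depending only on $p$. Choose $c$ so small that this bound is at most $\min_jL_j$. Then the unconstrained minimum is attained in $\Theta_n$, so every minimizer over $\Theta_n$ minimizes each of the $p+1$ functions. Therefore $\hat\beta_0=Y_1$ for $n=\nu_1,\nu_2,\dots$, and $\hat\beta_0$ is inconsistent. $\square$

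**Remark 2.** Reading (v) with open intervals does not help. Move the points of block $m$ to distinct positions within $R^{-m}M_m^{-2}$ of the old ones, about half on each side. For $n=\nu_m$ this changes $H_n$ by at most $pM_m^{-1}\sum_jjL_j$, uniformly on $\Theta_n$. Hence $f_\theta(Y_1-\hat\beta_0)\to0$ along this subsequence, and consistency still fails.

**Proof of Theorem 2**

This is the classical counting argument for sample quantiles; see Serfling (1980, Section 2.3.3).

*1. Reduction to counts*

Let $\delta_n:=(L_1+\dots+L_p)h_n^\tau$, with $\delta_n=0$ if $p=0$. Then $|\pi(\tilde{\boldsymbol\beta},x_i)-\tilde\beta_0|\le\delta_n$ for $i\in I_n$, and $\delta_n=o(n_h^{-1/2})$. Since $b_0$ is unconstrained, the one-sided derivatives of $H_n$ in $b_0$ give
$$\#\{i\in I_n:Y_i<\pi(\tilde{\boldsymbol\beta},x_i)\}\le\theta n_h\le\#\{i\in I_n:Y_i\le\pi(\tilde{\boldsymbol\beta},x_i)\}.$$
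Fix $z\in\mathbb R$, and put $y_n:=Q(x^*)+z/\sqrt{n_h}$ and $S(y):=\#\{i\in I_n:Y_i\le y\}$. It follows that
$$P\big(S(y_n-\delta_n)>\theta n_h\big)\le P(\tilde\beta_0\le y_n)\le P\big(S(y_n+\delta_n)\ge\theta n_h\big).\tag{5}$$

*2. The limit*

By (i), $\max_{i\in I_n}|Q(x_i)-Q(x^*)|=O(h_n^\gamma)=o(n_h^{-1/2})$. So (ii)\* gives, uniformly in $i\in I_n$,
$$F_i(y_n\pm\delta_n)=\theta+\frac{zf_*+o(1)}{\sqrt{n_h}}.$$
Each count $S(y_n\pm\delta_n)$ is a sum of independent indicators with total variance $n_h(\theta(1-\theta)+o(1))\to\infty$. By Lindeberg's central limit theorem,
$$\frac{S(y_n\pm\delta_n)-\theta n_h}{\sqrt{n_h}}\xrightarrow{\mathcal D}N\big(zf_*,\theta(1-\theta)\big).$$
Both bounds in (5) therefore tend to $\Phi\big(zf_*/\sqrt{\theta(1-\theta)}\big)$, where $\Phi$ is the standard normal distribution function. $\square$

## 4 Conclusion

Under (i), (ii), (v)\* and $n_h\to\infty$, consistency and its rate follow from Lemma 1 and Chebyshev's inequality. The proof uses only that the estimator fits at least as well as the Taylor polynomial, so neither the tails of the response nor the constraints on the coefficients play a role. For $p\ge2$ the original design condition still gives consistent fitted values in the sense of Remark 1, but it does not guarantee a consistent estimator of $Q(x^*)$.

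For $p\ge1$, Theorem 2 relies on the smaller set $\tilde\Theta_n$, as in KBG. The limit law of the unconstrained estimator is not treated here.
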